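# Tight Bounds on Black-Box Retrieval for Personalization with Simple Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender cannot score its whole catalog for every user, so it retrieves candidates from a nearest-neighbor index and builds a slate from them. An, Li, Nemala and Visotsky showed that this remains possible when slates are valued by one self-attention layer with bounded values and bounded $d$-dimensional queries and keys. For non-decreasing Lipschitz rewards, their algorithm makes $O(1/\epsilon)^{2d}$ calls per reward function and loses at most $\epsilon$ per slate position. We determine how far this exponent can be lowered by algorithms that learn the user's values only through retrieval calls.

Fix the dimension, the slate size $k$, the norm bounds and the number of distinct rewards. For the identity, ReLU, logistic, tanh and softplus rewards, and $k\ge3$, it is necessary and sufficient to retrieve $\Theta(\epsilon^{-d})$ items. For the class of all non-decreasing 1-Lipschitz rewards, and $k\ge d+4$, the answer is $\Theta(\epsilon^{-(3d+1)/2})$. Our algorithms are deterministic and non-adaptive. Our lower bounds use no complexity assumption, and they hold for adaptive randomized algorithms with unlimited computation and arbitrary item-by-item scores.

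## 1. Introduction

An online platform with millions of items has milliseconds to decide which few to show a user. The usual design has two phases. *Retrieval* asks a nearest-neighbor index for a short list of candidates, and *ranking* runs an expensive model on that list. The length of the list drives the cost of both phases, and ranking cannot recover an item that retrieval missed.

**Retrieval Without Attention.** Suppose the items do not interact and share one reward function. Then the best slate of at most $k$ items lies among the $k$ items that the user values most, and one call to the index is enough.

**Retrieval With Attention.** An et al. (2025) study *simple transformers*, in which the items of a slate interact through one self-attention layer. An item of modest value may now belong in the best slate because of its query or its key. Their retrieval phase cuts the $2d$-dimensional space of query–key pairs into cells of width about $\epsilon$ and takes the top $k$ items from each cell.

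This takes $O(1/\epsilon)^{2d}$ calls. That factor multiplies their retrieval time. In their ranking time it is raised to a power of order $r_+^2/\epsilon$, where $r_+$ is a non-negative rank. Their hardness results concern computation and do not say whether so many candidates are needed. Two questions remain:

1. **Fewer Calls:** Can a different use of the index lower the exponent $2d$?
2. **A Limit:** How many items must be retrieved even if ranking is free and each call may depend on earlier answers?

### 1.1. Our Contributions

We answer both questions for algorithms that use the index as a black box. The answer depends on the shape of the reward function.

**Theorem (Informal).** *Fix $d$, $k$, the norm bounds and the number of distinct rewards. In the black-box model of Section 2.3, the worst-case number of items that must be retrieved to find a slate within $\epsilon k$ of optimal is as follows.*

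| Rewards | An et al. (2025) | This paper |
|---|---|---|
| Identity, ReLU, logistic, tanh or softplus, with $k\ge3$ | $O(\epsilon^{-2d})$ | $\Theta(\epsilon^{-d})$ |
| All non-decreasing 1-Lipschitz functions, with $k\ge d+4$ | $O(\epsilon^{-2d})$ | $\Theta(\epsilon^{-(3d+1)/2})$ |

**Lower Bounds.** We construct catalogs with many pairs of items, such that a near-optimal slate must contain both members of one pair. Only the user determines which pair works, and an index that scores items separately cannot find it quickly. Each construction uses a single reward function and arbitrarily small queries and keys. The first also shows that a constant fraction of an $n$-item catalog must be retrieved once $d\ge\log n/\log(c/\epsilon)$, for a constant $c>\epsilon$, already with slates of three items.

**Matching Algorithms.** The exponent $2d$ cannot be lowered by choosing a better partition of the catalog. For the standard rewards we instead penalize each item by its squared distance from a probe point. Probes at spacing $\sqrt\epsilon$ then do the work of cells of width $\epsilon$, and they all use the same index. For general Lipschitz rewards we use overlapping balls in query space.

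### 1.2. Literature Review

**Sub-Linear Personalization.** The closest work is An et al. (2025). We take from it the objective and the idea of exchanging each item of an optimal slate for a retrieved one. Its Proposition 9 is the best earlier bound that we know on the number of candidates. Farias et al. (2020) give a sub-linear retrieval scheme for submodular objectives.

**Black-Box Access to an Index.** Counting accesses to sorted lists is classical in databases (Fagin et al. 2003). Zharkov et al. (2026) bound the calls and retrieved keys needed to *estimate* an attention output with an inner-product oracle, and they also gain by augmenting the indexed vectors. Attention coresets (Liberty et al. 2026) likewise approximate attention over a given set. Our problem is to *choose* the set.

**Geometric Approximation.** The use of $\sqrt\epsilon$-nets to obtain error $\epsilon$ goes back to Dudley (1974) and Bronshteyn and Ivanov (1975). Chan (2006) and Yu et al. (2008) build the $\epsilon$-kernels of Agarwal et al. (2004) from nearest neighbors of net points, and our probes adapt their construction. Our exchange property is close to the composable coresets of Indyk et al. (2014).

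**Lower Bound Techniques.** Hiding one good pair among many is the pattern of set disjointness (Razborov 1992). Setting values so that all intended pairs tie resembles the dual prices of the assignment game (Shapley and Shubik 1971). The new work is to realize these patterns exactly inside softmax attention, with the optimal number of pairs.

## 2. Model

### 2.1. Simple Transformers

A *catalog* consists of $n$ items. Item $i$ has a query $q_i\in\mathbb R^d$, a key $\kappa_i\in\mathbb R^d$ and a reward function $f_i$. We assume $\|q_i\|,\|\kappa_i\|\le R$ in Euclidean norm, and we call $z_i=(q_i,\kappa_i)$ the item's *features*. A user vector $u$ gives item $i$ the *value* $v_i=V_i^\top u\in[-1,1]$, where $V_i\in\mathbb R^{d_v}$.

A *slate* is a set $S$ of at most $k$ items. Its attention output at a query $q$, and its total reward, are
$$
A_S(q)=\frac{\sum_{j\in S}e^{q\cdot\kappa_j}v_j}{\sum_{j\in S}e^{q\cdot\kappa_j}},\qquad F(S)=\sum_{i\in S}f_i\big(A_S(q_i)\big).
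$$
Maximizing $F$ is Problem (P) of An et al. (2025). Let $\mathrm{OPT}$ be the maximum. A slate is *$\epsilon$-optimal* if $F(S)\ge\mathrm{OPT}-\epsilon k$, which is the guarantee their retrieval phase gives for Lipschitz rewards. Throughout, $d\ge1$, $R>0$ and $0<\epsilon\le1$.

### 2.2. Reward Functions

Every reward is non-decreasing and 1-Lipschitz on $[-1,1]$. Let $\tau$ be the number of distinct rewards in the catalog.

**Definition 1 (Regular and Non-Degenerate Rewards).** A reward $f$ is *$L$-regular* if for each $a\in[-1,1]$ there is $\beta\in[0,1]$ such that
$$
f(a+t)\ge f(a)+\beta t-L\beta^2t^2\qquad\text{whenever }a+t\in[-1,1].
$$
It is *non-degenerate* if it is $C^2$ near some $a_0\in(-1,1)$ with $f(a_0)>0$ and $f'(a_0)>0$.

Convex rewards are $0$-regular. By Taylor's theorem, a $C^2$ reward with positive derivative on $[-1,1]$ is $L$-regular for some $L$. Thus the identity, ReLU, leaky ReLU, logistic, tanh and softplus functions are regular, and they are also non-degenerate. A reward with a concave kink, such as $1+\min\{a,0\}$, is not regular.

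### 2.3. Black-Box Retrieval

**Definition 2 (Retrieval Algorithm).** A retrieval algorithm knows the catalog and has unlimited computation. It learns about $v\in[-1,1]^n$ only through calls. A *call of size $j$* names a set $U$ of items and a score function $\sigma_i:[-1,1]\to\mathbb R$ for each $i\in U$. It returns the $\min\{j,|U|\}$ items of $U$ with the largest $\sigma_i(v_i)$, together with their values. Ties are broken by index.

The *cost* of the algorithm is the worst-case total number of items returned, counted with repetition. A catalog *forces cost $T$* if every algorithm that finds an $\epsilon$-optimal slate with probability at least $2/3$ for every $v$ has cost at least $T$.

Calls may be adaptive and randomized. A *two-phase* algorithm fixes its calls in advance and chooses its slate among the returned items. The algorithm of An et al. is two-phase, with $\sigma_i(v_i)=v_i$ and disjoint sets $U$. When calls have size $k$, a lower bound of $T$ on the cost gives a lower bound of $T/k$ on the number of calls.

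Our lower bounds grant exact calls. Our algorithms need only *$\delta$-approximate* calls, in which no omitted item of $U$ outscores a returned item by more than $\delta$. Here $\delta$ is a constant multiple of $\epsilon$.

## 3. Main Results

**Theorem 1 (Regular Rewards).**

*(a) If all rewards are $L$-regular, a deterministic two-phase algorithm finds an $\epsilon$-optimal slate with at most*
$$
\tau\,\log_2(2k)\,(C/\epsilon)^{d}
$$
*calls of size $k$, where $C$ depends only on $R$ and $L$.*

*(b) Let $f$ be non-degenerate and $k\ge3$. There is $c>0$, depending only on $f$, $k$ and $R$, such that for all $d$ and all $\epsilon\le c$, some catalog with every reward equal to $f$ forces cost $(c/\epsilon)^d$.*

**Theorem 2 (Lipschitz Rewards).**

*(a) For arbitrary non-decreasing 1-Lipschitz rewards, a deterministic two-phase algorithm finds an $\epsilon$-optimal slate with $O_{d,R}(\tau\,\epsilon^{-(3d+1)/2})$ calls of size $k$.*

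*(b) Let $k\ge d+4$. For all sufficiently small $\epsilon$, some catalog with every reward equal to $1+\min\{a,0\}$ forces cost $\Omega_{d,k,R}(\epsilon^{-(3d+1)/2})$.*

We add several comments on the meaning and scope of these theorems.

- The constants in Theorem 1 do not depend on $d$. This locates the dimension at which sub-linear black-box retrieval ends.

  **Corollary 1.** *Fix $k\ge3$, $R$, and a regular, non-degenerate reward shared by all items, and let $\epsilon<c$. If $d\le(1-\gamma)\log n/\log(C/\epsilon)$, then cost $O(n^{1-\gamma})$ suffices. If $d\ge\log n/\log(c/\epsilon)$, then some catalog of $n$ items forces cost $n/8-k$.*

  An et al. argue informally from their Proposition 6(b) that exact optimization cannot be sub-linear when $d=\Omega(\log n)$. Corollary 1 proves such a barrier in the black-box model, and for approximate solutions.

- The exponent $2d$ is the right one for partitions, so an improvement needs a different kind of call.

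  **Proposition 1.** *Take $k=2$ and the identity reward. There is $c=c(R)>0$ with the following property. For $\epsilon\le c$ there is a catalog on which a fixed partition needs at least $(c/\epsilon)^{2d}$ parts if the two highest-valued items of each part are always to contain an $\epsilon$-optimal slate.*

- The lower bounds survive two natural changes to the model.

  **Proposition 2.** *Theorems 1(b) and 2(b) remain true in each of the following settings.*

  *(a) The algorithm may choose offline $o(n^2)$ bundles of at most $k$ items. Calls may rank bundles by arbitrary functions of their members' values, and each returned bundle costs one. Here $n\to\infty$ with the other parameters fixed.*

  *(b) The algorithm is two-phase, the vectors $V_i$ are fixed and known to it, and $\|V_i\|,\|u\|\le3$, with $d_v$ unrestricted.*

  Some limit on bundles is needed, since one call to an index of all slates solves the problem. Our results are not running-time lower bounds for arbitrary data structures that inspect $V$ and $u$.

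- The condition $k\ge3$ is necessary. With $k=2$ and one reward, some optimal non-empty slate contains the highest-valued item. One call finds that item, and a second finds its best partner.

- The ranking phase of An et al. accepts any candidate set, so the smaller sets found here can be passed to it directly. We have not optimized the dependence on $R$, which is worse in our constants than in theirs.

## 4. Algorithms, Constructions and Proofs of the Main Theorems

This section reduces the theorems to a few statements, which the appendices prove.

### 4.1. Upper Bounds

Both algorithms repair an optimal slate one item at a time. Write $S-x+y$ for the slate $S$ with $x$ replaced by $y$.

**Definition 3 (Exchange Property).** A family of calls has the *exchange property with tolerance $\delta$* if the following holds for every $v$, every slate $S$ and every $x\in S$. Some call $(U,\sigma)$ in the family has $x\in U$ and satisfies
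$$
F(S-x+y)\ge F(S)-\epsilon\quad\text{for all }y\in U\setminus S\text{ with }\sigma_y(v_y)\ge\sigma_x(v_x)-\delta .
$$

**Lemma 1.** *If such a family is run with $\delta$-approximate calls of size $k$, the set $I$ of returned items contains an $\epsilon$-optimal slate.*

*Proof.* Start from an optimal slate $S$, and suppose that $x\in S\setminus I$. The call assigned to $x$ omitted it, so that call returned $k$ items. At most $k-1$ of them lie in $S$. Replace $x$ by one that does not. This loses at most $\epsilon$ and reduces $|S\setminus I|$ by one. After at most $k$ steps, $S\subseteq I$. ∎

**Regular Rewards.** Each call ranks all the items with one reward function by the score
$$
\sigma_i(v_i)=b\,v_i-K\|z_i-p\|^2. \tag{1}
$$
The probe $p$ ranges over a $\sqrt\delta$-net of the ball of radius $2R+1$ in $\mathbb R^{2d}$. The weight $b$ ranges over the powers of two in $(1/(2C_1k),\,C_1]$. A suitable probe makes the slope of the score agree with the slope of $F$ at the item being replaced. The quadratic penalty then pays for the second-order terms.

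Up to a term common to all items, (1) is the inner product of $(V_i,z_i,\|z_i\|^2)$ with $(bu,2Kp,-K)$. Hence one inner-product index of dimension $d_v+2d+1$ per reward function serves every call.

**Proposition 3.** *If all rewards are $L$-regular, there are $C_1,K\ge1$, depending only on $R$ and $L$, such that the calls (1) have the exchange property with tolerance $\delta=\epsilon/(24C_1K)$.*

The net can be chosen with at most $(9(2R+1)^2/\delta)^d$ points, and there are $O_{R,L}(\log 2k)$ weights. With Lemma 1, this proves Theorem 1(a).

**Lipschitz Rewards.** At a kink, a gain in one attention output cannot pay for a loss in another. We therefore match keys and values to within $\delta$. An item's query affects only its own output, so here a one-sided condition is enough.

**Lemma 2.** *For $0<\delta\le1$ there is a family of $O_{d,R}(\delta^{-(d+1)/2})$ balls in $\mathbb R^d$ with the following property. Whenever $\|q\|\le R$ and $\|a\|\le1$, some ball contains $q$, and every point $q+\Delta$ of that ball satisfies $a\cdot\Delta-\|\Delta\|^2\ge-20d\delta$.*

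Partition the keys into $O_{d,R}(\delta^{-d})$ cells of diameter at most $\delta$. For each reward, cell and ball, make one call. It ranks by value the items that have that reward, a key in that cell and a query in that ball.

**Proposition 4.** *These calls have the exchange property with tolerance $\delta=c(d,R)\,\epsilon$, for some $c(d,R)>0$.*

With Lemma 1, this proves Theorem 2(a).

### 4.2. Lower Bounds

**Definition 4 (Hidden Matching).** A *hidden matching of size $M$* is a catalog together with a number $\theta$ and $2M$ items $x_1,y_1,\dots,x_M,y_M$ called *switches*. Each switch has an *on* value and an *off* value, and every other item has a fixed value. We require:

1. If $x_m$ and $y_m$ are both on for some $m$, then $\mathrm{OPT}\ge\theta$.
2. Every slate with $F(S)\ge\theta-\epsilon k$ contains a pair $x_m,y_m$ that are both on.

These conditions must hold for every setting of the switches, and also after adding any number of copies of switches that are off.

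**Lemma 3.** *A hidden matching of size $M$ forces cost $(M-k)/4$.*

*Proof.* A *null user* turns on exactly one switch of each pair, uniformly and independently. The corresponding *planted user* also turns on the other switch of an independent uniform pair $m^*$. Consider an algorithm of cost $T$, and fix its random choices.

Simulate a call as follows. List all outcomes, meaning an item of $U$ with one of its possible values, in decreasing order of score with ties broken by index. Scan the list. On reaching a switch whose pair has never been opened, *open* the pair by revealing both values. Return an item whenever the scanned outcome is the true one, and stop when enough items have been returned.

For the null user, each opening returns an item with conditional probability $1/2$. So the expected number of opened pairs is at most $2T$.

The planted run agrees with the null run unless the null run opens $m^*$. By Definition 4, a successful planted run must output both switches of $m^*$. The output of the null run contains at most $k/2$ whole pairs, and that run is independent of $m^*$. The success probability is therefore at most
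$$
\frac{2T+k/2}{M}. \tag{2}
$$
Averaging over the algorithm's random choices gives $T\ge M/3-k/4$. ∎

It remains to build large hidden matchings.

**Proposition 5.** *Let $f$ be non-degenerate and $k\ge3$. There is $c_1=c_1(f,k,R)>0$ such that for all $d$ and $\epsilon\le c_1$ there is a hidden matching of size at least $(c_1/\epsilon)^d$. All its rewards equal $f$, and it has $k-2$ items besides the switches.*

Here the query of each switch is tuned to the key of its partner. A mismatch of size $r$ loses order $r^2$, so pairs can be packed at spacing $\sqrt\epsilon$ in $2d$ dimensions. Taking $c=c_1/(8k)$ and applying Lemma 3 proves Theorem 1(b).

For the second part of Corollary 1, assume $n>8k$ and keep only $\lfloor(n-k+2)/2\rfloor$ pairs, adding one off copy if parity requires it. The first part follows directly from Theorem 1(a).

**Proposition 6.** *Let $k\ge d+4$. For all sufficiently small $\epsilon$ there is a hidden matching of size $\Omega_{d,k,R}(\epsilon^{-(3d+1)/2})$ in which every reward is $1+\min\{a,0\}$.*

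In this construction the kink turns each attention output into a constraint. The constraints determine the key and value of a switch, which are $d+1$ parameters, to within order $\epsilon$. They determine $d-1$ further parameters to within order $\sqrt\epsilon$. The exponent is thus $(d+1)+(d-1)/2$. Lemma 3 then proves Theorem 2(b).

## 5. Conclusion

For slates of fixed size, black-box retrieval for simple transformers has exponent $d$ under the standard rewards when $k\ge3$. It has exponent $(3d+1)/2$ under general monotone Lipschitz rewards when $k\ge d+4$. In these ranges, the exponent $2d$ of An et al. is optimal only for general rewards with $d=1$.

Two cases remain open. Our lower-bound constants decrease with $k$, so we have not determined the cost when $k$ grows with $1/\epsilon$. For general Lipschitz rewards with $3\le k<d+4$, we know only that the exponent lies between $d$ and $(3d+1)/2$.

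## Appendix A. Proofs in Section 3

**Proof of Proposition 1.** Let $\rho=\min\{R,1/2\}$, and let $\psi$ be the logistic function. Consider a *helper* with features $(q',\kappa')$ and value $1$, and a *filler* with features $z=(q,\kappa)$ and value $1/2$. Together they earn
$$
H(z)=1+\tfrac12\psi\big(q\cdot(\kappa'-\kappa)\big)+\tfrac12\psi\big(q'\cdot(\kappa'-\kappa)\big).
$$
If $(\kappa',-q')=\rho\nu$ for a unit vector $\nu$, then
$$
\nu\cdot\nabla H(0)=\frac{\psi'(0)\|\kappa'\|^2+\psi'(q'\cdot\kappa')\|q'\|^2}{2\rho}\ge\frac{\rho}{10}.
$$
The Hessian of $H$ is bounded by an absolute constant on $\|z\|\le\rho$. So $\nu\cdot\nabla H\ge\rho/20$ on a ball about $0$ whose radius $\rho'\le\rho$ depends only on $\rho$. Let $X$ be a maximal $(100\epsilon/\rho)$-separated subset of this ball. By volume, $|X|\ge(c/\epsilon)^{2d}$ with $c=\rho\rho'/100$.

The catalog has $2|X|$ fillers at each point of $X$. For each ordered pair $z\ne z'$ in $X$, it has a helper with $\nu=(z-z')/\|z-z'\|$.

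Suppose there are fewer than $|X|$ parts. Then each point of $X$ has two fillers in a common part, and one part serves in this way for two points $z\ne z'$. Within that part, give one filler at $z$ the value $1/2$, and give two fillers at $z'$ the value $1/2+\epsilon$. Give the helper of $(z,z')$ the value $1$, and give every other item the value $-1$.

The filler at $z$ is not retrieved, and $\mathrm{OPT}\ge H(z)\ge H(z')+5\epsilon$. We check the slates of retrieved items.

- The helper with a filler of value $1/2+\epsilon$ earns at most $H(z')+2\epsilon$.
- The helper with an item of value $-1$ earns at most $2(2\psi(1/2)-1)<1$.
- Every other slate earns at most $1+2\epsilon$.

Since $H\ge1$, each of these loses at least $3\epsilon>\epsilon k$. ∎

**Proof of Proposition 2.** It suffices to prove Lemma 3 in both settings.

(a) Replace each switch by $D$ identical copies, where $D=\Theta(n)$, and pad with off copies to reach exactly $n$ items. After the bundles are fixed, choose one copy of each switch uniformly and independently to be the real switch. Keep the other copies off, and reveal these choices to the algorithm.

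A given bundle contains two real switches with probability at most $\binom k2/D^2$. So with probability $1-o(1)$ no bundle does. In that event, the score of each bundle depends on at most one switch. The scan in Lemma 3 then applies with bundles in place of items. Thus (2) increases by $o(1)$, and $T\ge(M-k)/4$ for large $n$.

(b) Let $v^0$ be the values when every $x_m$ is on and every $y_m$ is off. User $m$ differs from $v^0$ only in having $y_m$ on. To realize these users, take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_M$ and set $u_m=\mathbf e_0+\mathbf e_m$. Set $V_i=v_i^0\mathbf e_0$, and add to $V_{y_m}$ the vector $\mathbf e_m$ times its on value minus its off value. All norms are at most $3$.

Fix the calls. If a call of size $j\ge1$ returns $x_m$ for user $m$, then $x_m$ is among its top $j+1$ items under $v^0$, because only one score has changed. These top sets do not depend on $m$, and their total size is at most $2T$. User $m$ requires $x_m$, so for uniform $m$ the success probability is at most $2T/M$. Hence $T\ge M/3$. ∎

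## Appendix B. Proofs in Section 4.1

We first record the effect of changing one item.

**Lemma 4.** *Let $x\in S$ and $m=|S|$. For $l\in S$, let $p_l$ be the attention weight that $l$ gives to $x$. Put $\omega_x=1$, and $\omega_l=1/m$ for $l\ne x$. There are a constant $C=C(R)\geq 1$ and vectors $g_l\in\mathbb R^{2d}$ with*
$$
\frac1{Cm}\le p_l\le\frac Cm,\qquad\|g_l\|\le C\omega_l,
$$
*for which the following holds. Change the features of $x$ by $\Delta$ and its value by $\eta$, within the allowed ranges. Then the change $D_l$ in the output at position $l$ satisfies*
$$
|D_l-p_l\eta-g_l\cdot\Delta|\le C\big(\omega_l\|\Delta\|^2+p_l|\eta|\,\|\Delta\|\big).
$$

*Proof.* Move the features along $z_x+t\Delta$ for $0\le t\le1$, keeping all values fixed. Note that $\|\Delta\|\le3R$. Let $B_l(t)$ be the output at position $l$, and let $p_l(t)$ be its weight on $x$. Outputs are linear in the values, so
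$$
D_l=B_l(1)-B_l(0)+p_l(1)\eta .
$$
Every logit $\ell$ stays in $[-R^2,R^2]$, so every weight stays within a factor $e^{2R^2}$ of $1/m$. Also $|\ell'|\le2R\|\Delta\|$ and $|\ell''|\le\|\Delta\|^2$. Hence $|(\log p_l)'|\le4R\|\Delta\|$, which gives $|p_l(1)-p_l|=O_R(p_l\|\Delta\|)$.

Let $\mathbb E$ denote averaging with the attention weights of position $l$. Differentiation gives
$$
B_l'=\mathbb E[(v-B_l)\ell'],\qquad B_l''=\mathbb E\big[(v-B_l)\big(\ell''+(\ell'-\mathbb E\ell')^2\big)\big].
$$
So $|B_l'|\le2\,\mathbb E|\ell'|$ and $|B_l''|\le2\,\mathbb E|\ell''|+2\,\mathbb E\ell'^2$. For $l\ne x$, only the logit toward $x$ moves, and its weight is $O_R(1/m)$. Therefore $|B_l'|=O_R(\omega_l\|\Delta\|)$ and $|B_l''|=O_R(\omega_l\|\Delta\|^2)$ for all $l$. Let $g_l$ be the gradient of the output in $z_x$, and apply Taylor's theorem. ∎

**Proof of Proposition 3.** Fix $v$, $S$ and $x\in S$.

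*Step 1: A lower bound on the change in reward.* Let $\beta_l$ be the slope given by Definition 1 at the current output of $l$, and let $\beta=\max_l\beta_l$. Write $\beta_l=\beta\gamma_l$ with $\gamma_l\in[0,1]$ and $\max_l\gamma_l=1$. Put
$$
\bar b=\sum_l\gamma_lp_l,\qquad a=\sum_l\gamma_lg_l .
$$
Since $\beta\le1$, changing $x$ by $(\Delta,\eta)$ changes $F$ by at least
$$
\beta\Big[\sum_l\gamma_lD_l-L\Big(\sum_l\gamma_l|D_l|\Big)^2\Big].
$$
Now use Lemma 4, together with $\sum_l\omega_l\le2$ and $\|\Delta\|\le3R$. The first sum is $\bar b\eta+a\cdot\Delta+O_R(\|\Delta\|^2+\bar b|\eta|\|\Delta\|)$. The second is $O_R(\bar b|\eta|+\|\Delta\|)$. So for some $C_1=C_1(R,L)\ge\max\{1,3R\}$, the change in $F$ is at least
$$
\beta\big[\bar b\eta+a\cdot\Delta-C_1(\|\Delta\|^2+\bar b^2\eta^2)\big], \tag{3}
$$
and moreover $\|a\|\le C_1$ and $1/(C_1k)\le\bar b\le C_1$. Set $C_2=7C_1^3$ and $K=8C_1^2C_2^2$.

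*Step 2: Choosing the call.* Take the power of two $b$ with $b\le\bar b<2b$. Take a probe $p$ within $\sqrt\delta$ of $z_x+(b/\bar b)\,a/(2K)$. Suppose that $y$ has the same reward as $x$ and that $\sigma_y(v_y)\ge\sigma_x(v_x)-\delta$. With $\Delta=z_y-z_x$ and $\eta=v_y-v_x$,
$$
\begin{aligned}
b\eta&\ge K\|\Delta\|^2+2K\Delta\cdot(z_x-p)-\delta\\
&\ge K\|\Delta\|^2-(b/\bar b)\,a\cdot\Delta-2K\sqrt\delta\,\|\Delta\|-\delta\\
&\ge \tfrac K2\|\Delta\|^2-(b/\bar b)\,a\cdot\Delta-3K\delta .
\end{aligned}
$$
Multiply by $\bar b/b\in[1,2)$, and put $\delta'=6K\delta\le1$. This gives
$$
\bar b\eta\ge-a\cdot\Delta+\tfrac K2\|\Delta\|^2-\delta'. \tag{4}
$$
Since $\eta\le2$, it follows that $\frac K2\|\Delta\|^2\le2C_1+C_1^2+1\le4C_1^2$. Hence $C_2\|\Delta\|\le1$.

*Step 3: Using monotonicity.* Let $s=-a\cdot\Delta+C_2\|\Delta\|^2-\delta'$. By (4), $s\le\bar b\eta$. Let $\bar b\tilde\eta$ be the point of $[s,\bar b\eta]$ nearest to zero. Then $\tilde\eta\le\eta$ and $|\bar b\tilde\eta|\le|s|$. Also $v_x+\tilde\eta$ lies between $v_x$ and $v_y$, so it is an allowed value.

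Because $F$ is non-decreasing in each value, we may apply (3) with $\tilde\eta$ in place of $\eta$. Using $s^2\le3(C_1^2\|\Delta\|^2+\|\Delta\|^2+\delta')$, the bracket in (3) is at least
$$
(C_2-4C_1-3C_1^3)\|\Delta\|^2-(1+3C_1)\delta'\ge-4C_1\delta'=-\epsilon .
$$
As $0\le\beta\le1$, we conclude that $F(S-x+y)\ge F(S)-\epsilon$. ∎

**Proof of Lemma 2.** Let $h=\sqrt\delta$. For each $\lambda\in\{h,2h,4h,\dots\}$ with $\lambda\le1$, include every closed ball with these two properties:

- Its center lies in $h\mathbb Z^d$, has norm at most $R+1+\sqrt d$, and has at least one coordinate in $\lambda\mathbb Z$.
- Its squared radius is a multiple of $\delta$ and is at most $26d\lambda^2$.

There are $O_{d,R}(h^{1-d}/\lambda)$ centers and $O_d(\lambda^2/h^2)$ radii. Summing over $\lambda$ gives $O_{d,R}(h^{-d-1})$ balls.

If $\|a\|\le8\sqrt d\,h$, take the ball of squared radius $d\delta$ about the grid point nearest to $q$. Then $\|\Delta\|\le2\sqrt d\,h$, and the claim follows.

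Otherwise, choose $\lambda$ with $\|a\|/(16\sqrt d)<\lambda\le\|a\|/(8\sqrt d)$. As $t$ runs over $[1/8,1/4]$, some coordinate of $q+ta$ moves by at least $\lambda$. So for some such $t$ that coordinate lies in $\lambda\mathbb Z$. Round the other coordinates to obtain a center $p$ with $\|p-q-ta\|\le\sqrt d\,h$. Then $\|p-q\|\le5\sqrt d\,\lambda$, so rounding $\|p-q\|^2$ up to a multiple of $\delta$ gives an allowed squared radius.

This ball contains $q$, and any point $q+\Delta$ in it satisfies
$$
\|\Delta\|^2\le2\Delta\cdot(p-q)+\delta\le2t\,a\cdot\Delta+\tfrac12\|\Delta\|^2+3d\delta .
$$
Therefore $a\cdot\Delta\ge\|\Delta\|^2-12d\delta$. ∎

**Proof of Proposition 4.** Let $g$ be the query part of the vector $g_x$ in Lemma 4. Choose the call for the reward of $x$, the cell of $\kappa_x$, and the ball that Lemma 2 gives for $(q_x,g/C)$. Let $y$ belong to this call, with $v_y\ge v_x-\delta$. We change $x$ into $y$ in three moves.

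First change the query, by $\Delta=q_y-q_x$. Only the output at this position changes, and it changes by at least $g\cdot\Delta-C\|\Delta\|^2\ge-20Cd\delta$. Next change the key to $\kappa_y$ and the value to $\min\{v_x,v_y\}$. Both move by at most $\delta$, so Lemma 4 bounds the total absolute change of the outputs by $O_R(\delta)$. Finally raise the value to $v_y$, which lowers no output.

The rewards are non-decreasing and 1-Lipschitz, so the total loss is $O_{d,R}(\delta)$. ∎

## Appendix C. Proof of Proposition 5

Constants in this proof depend on $f$, $k$ and $R$, but not on $d$.

### C.1. Step 1: Anchors and Switches

Take $a_0$ from Definition 1, and put $\theta=kf(a_0)$. Fix $h>0$ small enough for the following to hold. The interval $[a_0-kh,a_0+kh]$ lies in $(-1,1)$, the function $f$ is $C^2$ with $f'>0$ on it, and $(k-1)f(a_0+kh)<\theta$. Let $\lambda=(k-2)h/k$, and let $\rho\le R/3$ be a small constant to be fixed below.

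The catalog has $k-2$ *anchors*, with zero features and value $a_0+2h$. For $z=(q,\kappa)$ with $\|z\|\le3$ and for $|t|\le1$, let $[z,t]$ denote a switch with features $\rho z$. Its off value is $a_0-(k-1)h$, and its on value is
$$
a_0-(k-2)h+\lambda\rho^2\big(q\cdot\kappa-\tfrac12\|z\|^2+t\big).
$$

Call a slate *proper* if it consists of all the anchors and two switches that are on. When $\rho=0$, attention is uniform. A slate with fewer than $k$ items then earns at most $(k-1)f(a_0+kh)$. An improper slate with $k$ items earns at most $kf(a_0-h/k)$. Both numbers are below $\theta$.

A positive $\rho$ changes all logits and values, and hence $F$, by $O(\rho^2)$. So for small $\rho$, every improper slate falls short of $\theta$ by a positive constant.

### C.2. Step 2: The Reward of a Proper Slate

All logits that involve an anchor are zero. The reward of a proper slate is therefore a function of six numbers: the four logits among its two switches, and their two values. This function does not depend on $d$, and it is $C^2$ near the point with zero logits and both values equal to $a_0-(k-2)h$. At that point it equals $\theta$. Its derivative there is $f'(a_0)$ in each value and $-\lambda f'(a_0)$ in each logit.

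Let $J(q,\kappa)=(-\kappa,-q)$, which is an isometry with $J^2=I$. If $z=(q,\kappa)$ and $Jw=(q',\kappa')$, then $z\cdot w=-q\cdot\kappa'-q'\cdot\kappa$. For the proper slate with switches $[z,t']$ and $[Jw,t]$, Taylor expansion thus gives
$$
\frac{F-\theta}{\lambda\rho^2f'(a_0)}=t+t'-\tfrac12\|z-w\|^2+E(z,w,t,t'). \tag{5}
$$

The remainder has the form $E=\rho^{-2}\Psi(\rho^2P)$. Here $\Psi$ is a fixed $C^2$ function of six variables with $\Psi(0)=0$ and $\nabla\Psi(0)=0$. The map $P(z,w,t,t')$ is quadratic. On the domain $\|z\|,\|w\|\le3$, $|t|,|t'|\le1$, it and its first two derivatives are bounded in operator norm independently of $d$.

By the chain rule, $E$ and its first two derivatives are $O(\rho^2)$. Fix $\rho$ so that they are all at most $1/100$.

### C.3. Step 3: Making Every Intended Pair Tie

Let $z_0=(\mathbf e_1,\mathbf e_1)$, so that $\|z_0\|=\sqrt2$ and $Jz_0=-z_0$. Set $t'=0$. For each $w$ with $\|w-z_0\|\le1/2$, we seek $(z,t)$ at which both the right side of (5) and its gradient in $z$ vanish. These conditions say that
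$$
(z,t)=(w,0)+N(z,w,t),\qquad N=\big(\nabla_zE,\ \tfrac12\|\nabla_zE\|^2-E\big).
$$
The map $N$ is $0.03$-Lipschitz, and the right side sends $\{\|z\|\le3,\ |t|\le1\}$ into itself. The contraction principle gives a solution $(z(w),t(w))$, with $\|z(w)-w\|\le0.01$ and $|t(w)|\le0.02$.

Let $\Delta$ be the difference of the solutions for $w$ and $\tilde w$. Then
$$
\|\Delta-(w-\tilde w,0)\|\le0.03\,\big(\|\Delta\|+\|w-\tilde w\|\big).
$$
This gives $\|\Delta\|\le2\|w-\tilde w\|$, and then $\|z(w)-z(\tilde w)\|\ge\frac12\|w-\tilde w\|$.

The Hessian of (5) in $z$ is at most $-\frac12I$. Hence, for the switches $[z(\tilde w),0]$ and $[Jw,t(w)]$, the right side of (5) is at most
$$
-\tfrac14\|z(\tilde w)-z(w)\|^2\le-\tfrac1{16}\|\tilde w-w\|^2, \tag{6}
$$
and it is zero when $\tilde w=w$.

### C.4. Completing the Proof

Let $r^2=17\epsilon k/(\lambda\rho^2f'(a_0))$. Take a maximal $r$-separated set $w_1,\dots,w_M$ in the ball of radius $1/2$ about $z_0$. By volume, $M\ge(2r)^{-2d}\ge(c_1/\epsilon)^d$ for a small constant $c_1$. Define
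$$
x_m=[z(w_m),0],\qquad y_m=[Jw_m,t(w_m)].
$$

The proper slate with $x_m$ and $y_m$ earns exactly $\theta$. By (6), a proper slate with $x_m$ and $y_{m'}$, for $m\ne m'$, earns less than $\theta-\epsilon k$.

Now take a proper slate with two $x$-switches or two $y$-switches. In (5), one of $z,w$ is within distance $1$ of $z_0$, and the other is within distance $1$ of $-z_0$. So the right side is at most $0.05-\frac12(2\sqrt2-2)^2<-\frac14$.

These slates, like the improper ones, fall short of $\theta$ by a constant. That constant exceeds $\epsilon k$ once $c_1$ is small enough. Adding off copies creates only improper slates. Both conditions of Definition 4 follow. ∎

## Appendix D. Proof of Proposition 6

Constants in this proof may depend on $d$, $k$ and $R$. Write $\mathbf 1$ for the all-ones vector in $\mathbb R^d$.

We use queries of norm at most $2$, keys of norm at most $2\alpha\sqrt d$, and values in $[-2,2]$. Fix $\alpha>0$ with $4\alpha\sqrt d\le\min\{R^2,0.04\}$. Then every $e^{q\cdot\kappa}$ lies in $[0.95,1.05]$. To obtain a legal instance, multiply queries by $R/2$, multiply keys by $2/R$, and halve the values.

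Let $N_S(q)=\sum_{j\in S}v_je^{q\cdot\kappa_j}$, computed before this rescaling, and take $\theta=k$. A slate of $k$ items earns $\theta$ if $N_S$ vanishes at all its queries. Conversely, suppose $\epsilon k<1$ and $F(S)\ge\theta-\epsilon k$. Then $|S|=k$ and every output is at least $-\epsilon k$, so
$$
N_S(q_i)\ge-\eta\quad\text{for all }i\in S,\qquad\text{where }\eta=3k^2\epsilon. \tag{7}
$$

### D.1. Step 1: A Base Slate

Let $\bar w=e^{\alpha/2}$ and $\bar q=\mathbf 1/d$. Items of negative value will be small perturbations of three base items.

| Type | Query | Key | Value |
|---|---|---|---|
| $x$ (switch) | $\bar q$ | $\alpha\mathbf 1$ | $-1$ when on |
| $y$ (switch) | $\bar q$ | $-\alpha\mathbf 1$ | $-1$ when on |
| $c$ (context) | $0$ | $0$ | $-\bar w$ |

Every switch has off value $-2$.

There are $k-3\ge d+1$ anchors. Of these, $d$ have the queries $-\mathbf e_1,\dots,-\mathbf e_d$, and the rest have query $0$. Define $\alpha'\in(0,\alpha)$ by
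$$
(2+\bar w)\cosh\alpha'=\bar w+2\cosh\alpha .
$$
One anchor has key $\alpha'\mathbf 1$ and value $1+\bar w/2$. The others have key $-\alpha'\mathbf 1$ and share a total value of $1+\bar w/2$ equally. Writing $s=q\cdot\mathbf 1$, the anchors contribute $B(q)=(2+\bar w)\cosh(\alpha's)$ to $N_S(q)$.

For the slate made of the anchors and the three base items, $N_S(q)$ equals
$$
g(s)=(2+\bar w)\cosh(\alpha's)-\bar w-2\cosh(\alpha s).
$$
This function has a double zero at $0$ and zeros at $\pm1$. By Rolle's theorem, a non-zero combination of five distinct exponentials has at most four real zeros, counted with multiplicity. Hence $g'(1)\ne0$.

### D.2. Step 2: Forcing the Types

We claim the following when the perturbations and $\eta$ are small enough. A slate of $k$ items satisfying (7) consists of all the anchors and one item of each type, with both switches on.

Suppose the slate misses an anchor or contains a switch that is off. Then its negative values total at most $-3.9$, while its positive values total at most $3.05$. So $N_S\le1.05\cdot3.05-0.95\cdot3.9<-0.5$ at every query, contrary to (7).

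The slate therefore has all the anchors and three further items, none of them off. Consider first the unperturbed items.

- Two or more contexts make $N_S(0)<0$, because $\bar w>1$.
- At the query $\bar q$, the types $x$, $c$ and $y$ subtract $e^\alpha>\bar w>e^{-\alpha}$ respectively, and $B(\bar q)$ is the sum of these three numbers. So two or more items of type $x$ make $N_S(\bar q)<0$.
- Symmetrically, two or more items of type $y$ make $N_S(-\mathbf e_1)<0$.

In each case the query in question belongs to the slate. These finitely many strict inequalities persist under small perturbations, which proves the claim.

### D.3. Step 3: Prices

Describe an item with value $-w<0$ and key $\kappa$ by its *price vector*
$$
\pi=(\pi_0,\dots,\pi_d)=\big(w,\ we^{-\kappa\cdot\mathbf e_1},\ \dots,\ we^{-\kappa\cdot\mathbf e_d}\big).
$$
This is a smooth bijection from pairs $(w,\kappa)$ onto $\mathbb R_{>0}^{d+1}$. The item subtracts from $N_S(q)$ the amount
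$$
\phi_q(\pi)=\pi_0\prod_{a=1}^d(\pi_0/\pi_a)^{q\cdot\mathbf e_a}.
$$

Let $\bar\pi_x,\bar\pi_y,\bar\pi_c$ be the base prices, and let $b$ be their sum. Since $g(0)=g(-1)=0$, we have $b=(B(0),B(-\mathbf e_1),\dots,B(-\mathbf e_d))$. At the anchors, (7) therefore says that the three prices in the slate total at most $b+\eta$ in each coordinate.

Let $\nu=(1,-1/d,\dots,-1/d)$ and $Z=\{\zeta\in\mathbb R^{d+1}:\zeta_0=0,\ \sum_a\zeta_a=0\}$. The space $Z$ has dimension $d-1$. Contexts will have query $0$ and price
$$
\pi_c(\ell,\zeta)=\bar\pi_c+\ell\nu+\zeta,\qquad\ell\in\mathbb R,\ \zeta\in Z .
$$
All these prices have the same coordinate sum. Define
$$
G(q,\pi,\ell,\zeta)=B(q)-\phi_q(\pi)-\phi_q\big(\pi_c(\ell,\zeta)\big)-\phi_q\big(b-\pi-\pi_c(\ell,\zeta)\big).
$$
This is $N_S(q)$ when one switch has price $\pi$ and the other uses up the rest of $b$.

### D.4. Step 4: Choosing the Queries

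We study $G$ at the two base points $(\bar q,\bar\pi_x,0,0)$ and $(\bar q,\bar\pi_y,0,0)$. At a price whose key is $t\mathbf 1$, and with $s=q\cdot\mathbf 1$,
$$
\partial_0\phi_q=(1+s)e^{st},\qquad\partial_a\phi_q=-(q\cdot\mathbf e_a)\,e^{(s+1)t}\quad(1\le a\le d).
$$
The base context has $t=0$. The other switch has $t=t^*$, where $t^*=-\alpha$ at the first base point and $t^*=\alpha$ at the second. We need three facts.

1. The derivative of $\phi_{\bar q}$ along $\nu$ is $2e^t+e^{2t}/d$, which increases with $t$. So $\partial_\ell G<0$ at the first base point, and $\partial_\ell G>0$ at the second.

2. For $\zeta\in Z$ and such a price $\pi$,
$$
\phi_{\bar q}(\pi+\zeta)=\phi_{\bar q}(\pi)\Big(1+\frac{\|\zeta\|^2}{2d\pi_1^2}+O(\|\zeta\|^3)\Big).
$$
So $\nabla_\zeta^2G$ is negative definite at both base points.

3. Vary only $q$, and identify $Z$ with $\mathbf 1^\perp\subset\mathbb R^d$. Then
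$$
(G,\nabla_\zeta G)=\Big(g(s),\ \big(1-e^{(s+1)t^*}\big)(q-s\bar q)\Big).
$$
This map vanishes at $\bar q$. Its derivative there is invertible, because $g'(1)\ne0$ and $t^*\ne0$.

When $d=1$, the statements about $\zeta$ are vacuous.

By Fact 3 and the implicit function theorem, near each base point there is a continuous function $Q(\pi,\ell,\zeta)$, equal to $\bar q$ at the base point, such that
$$
G=0\quad\text{and}\quad\nabla_\zeta G=0\qquad\text{at }\big(Q(\pi,\ell,\zeta),\pi,\ell,\zeta\big). \tag{8}
$$

Consider a slate that satisfies (7) and has, besides the anchors:

- an $x$-switch with price $\pi$ and query $q=Q(\pi,\ell_1,\zeta_1)$;
- a $y$-switch with price $\pi'$ and query $Q(\pi',\ell_2,\zeta_2)$;
- the context $(\ell_3,\zeta_3)$.

Assume all parameters lie in small fixed balls about their base values. Let $\xi=b-\pi-\pi'-\pi_c(\ell_3,\zeta_3)$. Since $\phi_q$ is Lipschitz there,
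$$
N_S(q)=G(q,\pi,\ell_3,\zeta_3)+O(\|\xi\|_1).
$$
Starting from (8), move $\zeta_1$ to $\zeta_3$ using Fact 2. Then move $\ell_1$ to $\ell_3$ using Fact 1 and the mean value theorem. This gives
$$
G(q,\pi,\ell_3,\zeta_3)\le-c_0\|\zeta_3-\zeta_1\|^2-\gamma(\ell_3-\ell_1),
$$
where $c_0>0$ is a constant and $\gamma$ lies between two positive constants. Apply (7) and divide by $\gamma$. The same argument applies to the $y$-switch, with the opposite sign in Fact 1. So for a constant $C_0\ge1$,
$$
\begin{aligned}
\ell_3-\ell_1+\|\zeta_3-\zeta_1\|^2/C_0&\le C_0(\|\xi\|_1+\eta),\\
\ell_2-\ell_3+\|\zeta_3-\zeta_2\|^2/C_0&\le C_0(\|\xi\|_1+\eta).
\end{aligned}\tag{9}
$$

### D.5. Completing the Proof

Set $\mu=1/(4C_0)$. Index the pairs by $m=(p,\ell,\zeta)$, where $p$ lies in the $d$-dimensional space of vectors in $\mathbb R^{d+1}$ with zero coordinate sum. Define
$$
\pi_x(m)=\bar\pi_x+p+(\mu\ell,0,\dots,0),\qquad\pi_y(m)=b-\pi_x(m)-\pi_c(\ell,\zeta).
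$$
When on, the switch $x_m$ has price $\pi_x(m)$, and its query is $Q(\pi_x(m),\ell,\zeta)$. The switch $y_m$ is defined in the same way from $\pi_y(m)$.

Restrict $m$ to a fixed neighborhood of $0$ that is small enough for Steps 2 and 4. Within it, let $p$ and $\ell$ range over grids of spacing $K\eta$, and let $\zeta$ range over a grid of spacing $\sqrt{K\eta}$. Here $K$ is a large constant. Include one context for each grid point $(\ell,\zeta)$. The number of pairs is
$$
M=\Omega\big(\eta^{-(d+1)-(d-1)/2}\big)=\Omega\big(\epsilon^{-(3d+1)/2}\big).
$$

Suppose $x_m$ and $y_m$ are both on. Take them together with the anchors and the context $(\ell,\zeta)$ of $m$. The prices total $b$, so $N_S$ vanishes at the queries of the anchors and the context. By (8), it also vanishes at the queries of the switches. This slate earns $\theta$, which is the first condition of Definition 4.

Conversely, let $F(S)\ge\theta-\epsilon k$. By Step 2, $S$ consists of the anchors, two switches $x_{m_1}$ and $y_{m_2}$ that are on, and a context $(\ell_3,\zeta_3)$. Write $m_i=(p_i,\ell_i,\zeta_i)$. Then
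$$
\xi=\pi_x(m_2)-\pi_x(m_1)+\pi_c(\ell_2,\zeta_2)-\pi_c(\ell_3,\zeta_3).
$$
The coordinates of $\xi$ sum to $\mu(\ell_2-\ell_1)$, and each is at least $-\eta$ by Step 3. Hence
$$
0\le\|\xi\|_1\le\mu(\ell_2-\ell_1)+2(d+1)\eta. \tag{10}
$$
Add the two inequalities in (9) and substitute (10). By the choice of $\mu$,
$$
\tfrac12(\ell_2-\ell_1)+\frac{\|\zeta_3-\zeta_1\|^2+\|\zeta_3-\zeta_2\|^2}{C_0}\le O(\eta).
$$

Inequality (10) also gives $\ell_2-\ell_1\ge-O(\eta)$. So $|\ell_2-\ell_1|$, $\|\xi\|_1$ and both squared distances are $O(\eta)$. By (9), so is $|\ell_3-\ell_1|$. None of these constants depends on $K$.

For large $K$, the grid spacings therefore force $\ell_1=\ell_2=\ell_3$ and $\zeta_1=\zeta_2=\zeta_3$. Then $\xi=p_2-p_1$, which forces $p_1=p_2$. Thus $m_1=m_2$, which is the second condition of Definition 4. Step 2 excludes every item that is off, so adding off copies changes nothing. ∎
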